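# Limits on Adaptive Tracking of Weak Predictable Stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. model refuge tracking in electric fish with a three-state identifier that converges globally and exponentially to the frequency of a sinusoid. We ask how fast such convergence can be when the stimulus amplitude $a$ is small. For every fixed tuning, their identifier has a rate of order $a^2$. We consider all smooth $d$-state identifiers that recover the frequency of a noiseless sinusoid exactly, over a fixed band, and whose steady states stay in a compact subset of the state space as $a\to0$. Rate means the asymptotic exponential rate of the whole state. We prove that no globally convergent identifier in this class can guarantee a rate of order $a^\alpha$ with $\alpha<2/d$. A globally convergent three-state oscillator attains $a^{2/3}$, so the optimal exponent in the dimension of the fish model is exactly $2/3$. For $0<\alpha\le1$, a globally convergent chain of resonators attains $a^\alpha$ with fewer than $2/\alpha+9/2$ states. A three-state phase-locked loop that is only locally stable attains $a^{1/2}$, so global convergence has a strict cost.

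## I. Introduction

Animals follow predictable motion better than unpredictable motion. The weakly electric fish *Eigenmannia virescens*, for example, tracks a moving refuge more accurately when the motion is a single sinusoid than when it is a sum of sines [2]. Yang, Oliveira, Whitcomb, Pait, Sznaier, and Cowan [1] model single-sine tracking with an adaptive identifier that tunes a controller based on the internal model principle (IMP). They prove that the identifier converges globally and exponentially, and that the tracking loop inherits exponential convergence.

Their analysis treats a stimulus of fixed amplitude. As the stimulus weakens, gradient-based identifiers slow down in proportion to the squared amplitude [3]. The usual remedy is normalization, which divides by a vanishing quantity or uses a gain that grows without bound. Neither operation is available to a smooth model with bounded states.

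Earlier work provides globally convergent frequency estimators [4], [5] and shows that adaptive systems can be slow far from equilibrium [6]. Other designs use nonsmooth operations, including a readout that is singular at zero amplitude [7], a sign function [8], and fractional powers [9]. We know of no earlier bound relating the dimension of a globally convergent frequency identifier to its speed on weak signals. Our constructions borrow several ideas. Cube-root amplification by a critical Hopf oscillator comes from models of hearing [10], and frequency adaptation within an oscillator appears in [11]. We also use the high-gain observer of [12], the dynamic gain scaling of [13], and the magnitude and phase feedback of [14].

In this paper, we first show that a smooth identifier with compactly contained steady states can improve on the exponent $2/d$ only by oscillating spontaneously. Such an identifier also has an unstable response to weak stimuli, which excludes global convergence. Second, we construct globally convergent identifiers that meet the bound for $d=3$, and come within a fixed number of states of it in general. Lastly, we pass these rates to the tracking loop of [1] and show by example that the bound fails without global convergence.

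## II. Model

### A. Motivation

The refuge position and velocity are
$$r_1=a\sin\psi,\qquad r_2=a\omega\cos\psi,\qquad \psi=\omega t+\phi .$$
The amplitude $a$, phase $\phi$, and frequency $\omega$ are unknown. The frequency lies in an open interval $I$ with compact closure in $(0,\infty)$.

The identifier of [1] estimates $r=(r_1,r_2)$ and $\theta=-\omega^2$. With $e_2=(0,1)^\top$, its errors obey
$$\Delta\dot r=A_m\Delta r+r_1e_2\,\Delta\theta,\qquad \Delta\dot\theta=-\gamma r_1e_2^\top P\,\Delta r, \tag{1}$$
where $\gamma>0$, $A_m$ is Hurwitz, and $A_m^\top P+PA_m=-Q\prec0$. We compare (1) with arbitrary smooth mechanisms that receive the same measurements.

### B. Formulation

Write $b=ae^{i\phi}\in\mathbb C\cong\mathbb R^2$. A **$d$-state identifier** is a system
$$\dot x=f(x,r),\qquad \hat\omega=h(x,r) \tag{2}$$
on an open set $U\subset\mathbb R^d$, where $f$ and $h$ are $C^\infty$ for $x\in U$ and $r$ in a neighborhood of $0$. We require a compact set $K\subset U$, a number $a_0\in(0,1)$, and a continuous map $X(b,\omega)\in K$, defined for $0<|b|<a_0$ and $\omega\in I$, with two properties:

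1. The *steady state* $x(t)=X(be^{i\omega t},\omega)$ solves (2) and gives $\hat\omega\equiv\omega$.
2. Its monodromy matrix $\Lambda$, the derivative of the flow over one period $2\pi/\omega$, has spectral radius $e^{-2\pi\nu/\omega}$ for some $\nu=\nu(a,\omega)>0$.

We call $\nu$ the **rate**. It is the supremum of the decay rates in local exponential stability estimates for the whole state. The identifier **has exponent** $\alpha\ge0$ if, for some $c>0$,
$$\nu(a,\omega)\ge c\,a^\alpha\qquad(0<a<a_0,\ \omega\in I).$$
Smaller exponents are better. The identifier is **globally convergent** if, for each of these stimuli, every solution starting in $U$ approaches the steady state.

**Problem 1.** How small can the exponent of a globally convergent $d$-state identifier be?

**Problem 2.** Does a smaller exponent carry over to the IMP-based tracking loop of [1]?

Throughout, $\Delta=\hat\omega-\omega$. The letters $c,C$ denote positive constants that may change between lines, and $u\asymp v$ means $cv\le u\le Cv$.

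## III. Limits on Adaptive Identification

We begin with the baseline, which is a standard perturbation calculation.

**Proposition 1.** *Let $v=(i\omega\,\mathrm{Id}-A_m)^{-1}e_2$. The rate of (1) is*
$$\nu=\tfrac{\gamma}{4}(v^*Qv)\,a^2+O(a^3).$$
*Thus its best exponent is $2$ for every fixed tuning.*

*Proof.* At $a=0$, the multiplier $1$ is simple and the other two lie inside the unit disk. The slowest Floquet solution $e^{-\nu t}(\xi(t),\vartheta(t))$ therefore depends smoothly on $a$. Normalize the periodic function $\vartheta$ to have mean one. Then (1) gives $\vartheta=1+O(a^2)$ and $\xi=a\operatorname{Im}(ve^{i\psi})+O(a^2)$. Averaging the second equation gives
$$\nu=\tfrac12\gamma a^2\operatorname{Re}(e_2^\top Pv)+O(a^3).$$
Substituting $e_2=(i\omega\,\mathrm{Id}-A_m)v$ gives $\operatorname{Re}(e_2^\top Pv)=v^*Qv/2$. ∎

The next result applies to every identifier (2).

**Proposition 2.** *Suppose a $d$-state identifier has exponent $\alpha<2/d$. Then, for almost every $\omega\in I$:*

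*(i) with $r=0$, it has a nonconstant solution of period $2\pi/\omega$;*

*(ii) for every sufficiently small $a>0$, it has an unstable solution of period $2\pi/\omega$.*

*Consequently, every exponent of a globally convergent $d$-state identifier is at least $2/d$.*

*Proof.* We follow the steady states down to zero amplitude and then continue them through it.

*Step 1: The set of periodic solutions.* For $w=(x,b,\omega)\in\mathbb R^{d+3}$, let $G(w)$ be the displacement over one period of the solution starting at $x$. The map $G$ is smooth on its open domain. Since steady states stay in $K$, this domain includes their limits as $b\to0$. Define
$$N=dG=[\Lambda-\mathrm{Id},\ G_b,\ G_\omega],\qquad D=\det(\mathrm{Id}-\Lambda),\qquad \mu=\sqrt{\det NN^\top},$$
where $\Lambda=\mathrm{Id}+G_x$. The function $\mu$ is the Euclidean norm of the $d\times d$ minors of $N$, so it is locally Lipschitz.

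Let $\mathcal B$ consist of the points $Z(a,\phi,\omega)=(X(b,\omega),b,\omega)$. On $\mathcal B$,
$$D\ge(1-e^{-2\pi\nu/\omega})^d\ge c\,a^{d\alpha}. \tag{3}$$
By the implicit function theorem and continuity of $X$, the map $Z$ is smooth and $\mathcal B$ is open in $\{G=0\}$, with tangent space $\ker N$.

Shifting a solution and its stimulus in time gives the flow of the vector field
$$Y(w)=\big(f(x,r(0))/\omega,\ ib,\ 0\big).$$
This flow preserves $\{G=0\}$, $\mathcal B$, and $a$. On $\mathcal B$, we have $Y=Z_\phi$ and $|Y|\ge a$.

Suppose $N$ has rank $d$. Let the three columns of $T$ be a basis of $\ker N$, and let $T_0$ be the bottom $3\times3$ block of $T$. Taking determinants in
$$\begin{bmatrix}N\\ 0\ \ \mathrm{Id}_3\end{bmatrix}[N^\top\ T]=\begin{bmatrix}NN^\top&0\\ *&T_0\end{bmatrix}$$
gives
$$(-1)^dD\,\det[N^\top\ T]=\mu^2\det T_0. \tag{4}$$
Here $|\det[N^\top\ T]|$ equals $\mu$ times the volume spanned by the columns of $T$.

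On $\mathcal B$, take $T=[Z_a,Z_\phi,Z_\omega]$, so that $\det T_0=a$. Let $Z_a^\perp$ be the part of $Z_a$ orthogonal to $Y$. The last coordinates of the three columns are $0,0,1$, so their volume is at least $|Z_a^\perp||Y|$. Hence
$$|Z_a^\perp|\le\frac{a\mu}{D|Y|}\le C a^{1-d\alpha}\frac{\mu}{|Y|}. \tag{5}$$

We discard two null sets of frequencies. The first consists of the values $h(x,0)$ at points where $f(x,0)=0$ and $f_x(x,0)$ is invertible. Such equilibria are isolated, so this set is countable. The second consists of the critical values of the coordinate $\omega$ on the three-dimensional manifold
$$\mathcal S=\{G=0,\ \operatorname{rank}N=d\}.$$
It is null by Sard's theorem. Fix any remaining $\omega\in I$. By compactness, there are $a_n\to0$ with $Z(a_n,0,\omega)\to w_0=(x_0,0,\omega)$. Then $G(w_0)=0$ and $h(x_0,0)=\omega$.

*Step 2: We have $f(x_0,0)\ne0$ and $w_0\in\mathcal S$.* Suppose otherwise. We claim that points $w\in\mathcal B$ near $w_0$, at the fixed frequency, satisfy
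$$\mu(w)\le C\delta\,|Y(w)|,\qquad\delta=|w-w_0|. \tag{6}$$
If $f(x_0,0)\neq0$, then $\mu(w_0)=0$ and $Y(w_0)\ne0$, so (6) follows from the Lipschitz property.

Now let $f(x_0,0)=0$, and put $A=f_x(x_0,0)$ and $B=f_r(x_0,0)$. By the choice of $\omega$, there is a unit vector $\ell$ with $\ell^\top A=0$. The stimulus has zero mean, so the variational equations give $\ell^\top[\Lambda-\mathrm{Id},G_b]=0$ at $w_0$. At $w$, therefore,
$$\ell^\top[\Lambda-\mathrm{Id},\ G_b]=O(\delta). \tag{7}$$

To estimate $G_\omega$, use the time $\tau=\omega t$, in which $\omega x_\tau=f(x,r)$. The initial value $x_\tau(0)$ is the first block of $Y$. Differentiating in $\tau$ and applying Gronwall's inequality gives $x_\tau=O(|Y|)$ over one period. The sensitivity $x_\omega$, at fixed initial state and fixed $b$, obeys
$$\omega(x_\omega)_\tau=f_xx_\omega+f_rr_\omega-x_\tau,\qquad x_\omega(0)=0.$$
Since $r_\omega=O(a)$, we get $x_\omega=O(|Y|)$, and in particular $G_\omega=x_\omega(2\pi)=O(|Y|)$. Both $x_\tau$ and $r_\omega$ have zero mean, and the solution stays within $O(\delta)$ of $x_0$. Thus
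$$\omega\,\ell^\top G_\omega=\int_0^{2\pi}\ell^\top\big[(f_x-A)x_\omega+(f_r-B)r_\omega\big]d\tau=O(\delta|Y|). \tag{8}$$

Next we use exact identification. The function $H=h(x,r(0))-\omega$ vanishes on $\mathcal B$, and $H_\omega=-1+O(a)$. In the coordinates $(x,b)$, the restriction of $N$ to $\ker dH$ is
$$N'=[\Lambda-\mathrm{Id},\ G_b]-G_\omega[H_x,\ H_b]/H_\omega.$$
The space $\ker dH$ has dimension $d+2$ and contains the three-dimensional space $\ker N$. So $N'$ has rank $d-1$, and every nonzero $d\times d$ minor of $[N',G_\omega]$ uses the last column.

The matrix $[N',G_\omega/|Y|]$ is bounded, and by (7) and (8) its product with $\ell^\top$ is $O(\delta)$. Its $d\times d$ minors are therefore $O(\delta)$, and those of $[N',G_\omega]$ are $O(\delta|Y|)$. We recover $N$ from $[N',G_\omega]$ by adding bounded multiples of the last column to the others. This proves (6).

Now let $\delta(a)=\min_\phi|Z(a,\phi,\omega)-w_0|$. This function is locally Lipschitz, with $\delta(a)\ge a$ and $\delta(a_n)\to0$. At a minimizing phase, $Z-w_0$ is orthogonal to $Y$, so $|\delta'|\le|Z_a^\perp|$ almost everywhere. By (5) and (6),
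$$|(\log\delta)'|\le Ca^{1-d\alpha}$$
as long as $\delta$ is below a fixed threshold. The right side is integrable at zero because $d\alpha<2$. For large $n$, integrating upward from $a_n$ shows that the threshold is never reached on $[a_n,a_0/2]$, and that
$$a_0/2\le\delta(a_0/2)\le C\delta(a_n)\to0.$$
This contradiction completes Step 2 and proves (i).

*Step 3: Continuation through zero amplitude.* The fixed frequency is a regular value, so its level set in $\mathcal S$ is a surface. The field $Y$ is tangent to this surface and nonzero at $w_0$. Choose a short smooth curve $w(\sigma)$, $|\sigma|<\sigma_0$, in the surface, transverse to $Y$, with $w(0)=w_0$ and amplitude $a(\sigma)<a_0$.

Apply (4) with the columns $w'$, $Y$, and a continuous tangent vector to $\mathcal S$ whose last coordinate is one. Then $\det T_0=\operatorname{Re}(\bar b\,b')=(a^2)'/2$, and so
$$D(\sigma)=u(\sigma)\,(a^2)'(\sigma), \tag{9}$$
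where $u$ is continuous and never zero. Reversing $\sigma$ if necessary, take $u>0$.

The set $J=\{\sigma:w(\sigma)\in\mathcal B\}$ is open, and it is relatively closed in $\{a(\sigma)>0\}$. It accumulates at $0$, because the flow of $Y$ carries $Z(a_n,0,\omega)$ to the curve for large $n$. On $J$, the amplitude increases by (3) and (9). Hence $\sigma\in J$ implies $[\sigma,\sigma_0)\subset J$. Since $0\notin J$, we conclude that $J=(0,\sigma_0)$.

For small $\sigma>0$, we now have $(a^2)'\ge ca^{d\alpha}$, which integrates to $a^{2-d\alpha}\ge c\sigma$. The smooth function $b(\sigma)$ therefore vanishes to some finite order $k\ge1$ at zero. Thus $a^2$ is $\sigma^{2k}$ times a smooth positive function.

For small $\sigma<0$, it follows that $a>0$ and $(a^2)'<0$. By (9), $D<0$, so the periodic solution at $w(\sigma)$ has a real multiplier greater than one. These solutions cover all small amplitudes, and their time shifts cover all phases. This proves (ii). Such a solution differs from the steady state and, being periodic, does not approach it. ∎

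## IV. Resonant Adaptive Identification

We now construct globally convergent identifiers that match Proposition 2. Both amplify the stimulus by resonance before estimating its frequency.

### A. Three States

Let $z=z_1+iz_2$ lie in the open unit disk, let $\hat\omega>0$, and put $q=|z|^2/(1-|z|^2)$. Consider
$$\dot z=i\hat\omega z-(qz_1-r_2),\qquad
\dot{\hat\omega}=\frac{\hat\omega\,(\hat\omega z_1r_1-z_2r_2)}{1-z_2r_1}. \tag{10}$$
Substitution verifies the steady state
$$z=Re^{i\psi},\qquad\hat\omega=\omega,\qquad \frac{R^3}{1-R^2}=a\omega. \tag{11}$$

**Proposition 3.** *For every $\omega>0$ and $0<a<1$, every solution of (10) approaches (11). As $a\to0$, the rate satisfies $\nu\asymp a^{2/3}$ uniformly on $I$. Thus the optimal exponent of globally convergent three-state identifiers is $2/3$.*

*Proof.* Consider the Lyapunov function
$$V=-\tfrac12\big(|z|^2+\log(1-|z|^2)\big)-z_1r_2+(1-z_2r_1)\frac{\hat\omega^2+\omega^2}{2\hat\omega}.$$
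Since $1-z_2r_1\ge1-a$, its sublevel sets in the variables $(z,\hat\omega,\psi\bmod2\pi)$ are compact. The first term has gradient $qz$. Using $\dot r_2=-\omega^2r_1$, we obtain
$$\dot V=-(qz_1-r_2)^2+\frac{\hat\omega^2-\omega^2}{2\hat\omega^2}\Big[\hat\omega(z_2r_2-\hat\omega z_1r_1)+(1-z_2r_1)\dot{\hat\omega}\Big].$$
The bracket vanishes by (10). By LaSalle's invariance principle, it suffices to identify the solutions on which $qz_1\equiv r_2$.

On such a solution, $\dot z=i\hat\omega z$, so $|z|$ and $q$ are constant. Also $q>0$, since $r_2\not\equiv0$. With $R'=a\omega/q$, we get $z_1=R'\cos\psi$ and $\hat\omega z_2=R'\omega\sin\psi$. At a zero of $\sin\psi$, this gives $|z|=R'$, and hence $R'=R$. Now $z_2^2=R^2\sin^2\psi$, and $z_2$ has the sign of $\sin\psi$. Therefore $z_2=R\sin\psi$ and $\hat\omega=\omega$.

For the rate, write $z=R(1+\xi_1+i\xi_2)e^{i\psi}$ and $\Delta=R^2\xi_3$. Since $a\omega=R^3+O(R^5)$, the linearized equations are
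$$\begin{aligned}
\dot\xi_1+i\dot\xi_2&=R^2\big[i\xi_3-e^{-i\psi}\operatorname{Re}\big((3\xi_1+i\xi_2)e^{i\psi}\big)\big]+O(R^4|\xi|),\\
\dot\xi_3&=-R^2\omega\,\xi_2+O(R^4|\xi|).
\end{aligned}$$
Their monodromy matrix is
$$\mathrm{Id}+\frac{2\pi R^2}{\omega}\begin{bmatrix}-3/2&0&0\\0&-1/2&1\\0&-\omega&0\end{bmatrix}+O(R^4).$$
The displayed $3\times3$ matrix is Hurwitz on the closure of $I$. Hence $\nu\asymp R^2\asymp a^{2/3}$. Optimality follows from Proposition 2. ∎

Rescaling the measurements replaces $a<1$ by any prescribed amplitude ceiling.

### B. Many States

A chain of resonators gives more amplification. The difficulty is that retuning it excites free oscillations, which can overwhelm the response to a distant frequency. We include a correction that keeps this excitation small relative to the forced response.

Fix $k\ge1$ and $0<\omega_-<\omega_+$ with $\bar I\subset(\omega_-,\omega_+)$. The states are $z_1,\dots,z_k,g\in\mathbb C$, $s\in\mathbb R$, and $\hat\omega\in(\omega_-,\omega_+)$. Set $p=s^2$, $y=z_1$, $z_0=0$, and $z_{k+1}=r_1$. The identifier is
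$$\begin{aligned}
\dot z_j&=i\hat\omega z_j+z_{j+1}-\tbinom kjp^jy+i(k-j+1)\,\dot{\hat\omega}\,z_{j-1},\qquad 1\le j\le k,\\
\dot g&=(i\hat\omega-p)g+py,\\
\dot s&=\epsilon\Big(\frac{E}{1+E}-s^3\Big),\\
\dot{\hat\omega}&=-\epsilon\gamma\,\beta(\hat\omega)\,\frac{sF}{1+E},
\end{aligned}\tag{12}$$
where $\beta(\hat\omega)=(\hat\omega-\omega_-)(\omega_+-\hat\omega)$ and
$$E=\sum_{u\in\{y,g,r_1\}}\big(|\dot u|^2+\hat\omega^2|u|^2\big),\qquad
F=\operatorname{Re}\big[\bar g\,\big(\dot y-\dot g+i\hat\omega(y-g)\big)\big].$$
Here $\dot r_1=r_2$, and $\dot y,\dot g$ stand for their right-hand sides in (12). Neither contains $\dot{\hat\omega}$, so (12) is an explicit smooth system with $2k+4$ real states. The variable $p$ is the bandwidth, $E$ measures power, and $F$ measures detuning.

**Proposition 4.** *For every $k\ge1$ and every band $I$, there are $\gamma,\epsilon,a_0>0$ for which (12) is a globally convergent identifier with exponent $4/(4k+3)$.*

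*Proof.* We choose $\gamma$, then $\epsilon$, then $a_0$ small. The constants $c,C$ do not depend on $\epsilon$, $a$, $\omega\in I$, or the initial state. The time after which an estimate holds may depend on all of them.

We have $|F|\le CE$ and $E\ge ca^2$. Thus $s$ and $\dot{\hat\omega}$ are bounded along each solution, and $\hat\omega$ stays in its interval. The remaining equations are linear with bounded coefficients, so solutions exist for all $t\ge0$. Eventually $s\le2$ and $s$ is bounded away from zero. We work after that time. Put
$$\rho=\frac{E}{(1+E)s^3},\qquad v=\frac{|\dot s|}{s}+\frac{|\dot{\hat\omega}|}{p}.$$
Then, with $C$ independent of $\gamma$,
$$\dot s/s=\epsilon p(\rho-1),\qquad |\dot{\hat\omega}|/p\le C\gamma\epsilon p\rho. \tag{13}$$

*Step 1: The response with frozen parameters.* Let $\hat\lambda=i\hat\omega-p$, and encode the chain as the polynomial $\mathcal P(\lambda)=\sum_{j=1}^k z_j(\lambda-i\hat\omega)^{k-j}$. The last term in the equation for $z_j$ cancels the motion of this basis, leaving
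$$\dot{\mathcal P}=\lambda\mathcal P-y(\lambda-\hat\lambda)^k+r_1.$$
Write $r_1=u_++u_-$, where $\dot u_\pm=\lambda_\pm u_\pm$, $\lambda_\pm=\pm i\omega$, and $|u_\pm|=a/2$. For frozen $\hat\lambda$, the periodic response is
$$\mathcal P^f=\sum_\pm\frac{u_\pm}{\lambda-\lambda_\pm}\bigg[\Big(\frac{\lambda-\hat\lambda}{\lambda_\pm-\hat\lambda}\Big)^k-1\bigg],$$
$$y^f=\sum_\pm\frac{u_\pm}{(\lambda_\pm-\hat\lambda)^k},\qquad g^f=\sum_\pm\frac{p\,u_\pm}{(\lambda_\pm-\hat\lambda)^{k+1}}.$$
Differentiation gives the identity that controls retuning:
$$\frac{\partial\mathcal P^f}{\partial\hat\lambda}=\frac{k\,g^f}{p}(\lambda-\hat\lambda)^{k-1}. \tag{14}$$
Define the normalized amplitudes
$$n=\frac{a}{s^{3/2}(p^2+\Delta^2)^{k/2}},\qquad m=\frac{p\,n}{(p^2+\Delta^2)^{1/2}}\le n.$$
The ratio $|\lambda_+-\hat\lambda|/|\lambda_--\hat\lambda|$ is bounded by a constant less than one. Hence $|y^f|\asymp ns^{3/2}$ and $|g^f|\asymp ms^{3/2}$. Also,
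$$|\dot m|\le Cvm,\qquad \frac{\dot n}{n}=-\Big(\frac32+\frac{2kp^2}{p^2+\Delta^2}\Big)\frac{\dot s}{s}+O\Big(\frac{|\dot{\hat\omega}|}{p}\Big).$$
By (13), for small $\gamma$,
$$\dot n\le\epsilon pn(C-\rho),\qquad\text{and}\qquad \dot n\ge\epsilon pn/2\ \text{ when }\rho\le1/2. \tag{15}$$

*Step 2: An error estimate.* Let $z_j^f$ be the coefficients of $\mathcal P^f$ in the same basis. Define
$$\zeta_j=\frac{z_j-z_j^f}{p^{j-1}s^{3/2}}\quad(1\le j\le k),\qquad\zeta_0=\frac{g-g^f}{s^{3/2}}.$$
By (14), the formula for $g^f$, and $|\lambda_\pm-\hat\lambda|\ge p$,
$$\dot\zeta=\Big(i\hat\omega+pL_0-\frac{\dot s}{s}L_1+\frac{\dot{\hat\omega}}{p}L_2\Big)\zeta+O(mv). \tag{16}$$
The three matrices are constant. With $\zeta_{k+1}=0$, we have $(L_0\zeta)_j=\zeta_{j+1}-\binom kj\zeta_1$ for $j\ge1$, and $(L_0\zeta)_0=\zeta_1-\zeta_0$. The matrix $L_1$ is diagonal, with entries $2j-\frac12$ for $j\ge1$ and $\frac32$ for $j=0$.

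Use the inner product associated with
$$\|\zeta\|^2=|\zeta_0|^2+\int_{-\infty}^0|\chi(\tau)|^2e^\tau d\tau,\qquad\chi(\tau)=\sum_{j=1}^k\frac{\zeta_j\tau^{j-1}}{(j-1)!}.$$
On polynomials of degree less than $k$, let $\partial=d/d\tau$ and let $\kappa$ represent evaluation at zero. Integration by parts gives $(\partial+\partial^*+1)\chi=\chi(0)\kappa$. The operator $\chi\mapsto\partial\chi-\chi(0)\kappa$ thus equals $-1-\partial^*$ and has characteristic polynomial $(\lambda+1)^k$. It is a companion matrix in the coordinates $\zeta_j$, so $\kappa$ has coordinates $\binom kj$. This operator is therefore the chain block of $L_0$, and
$$2\operatorname{Re}\langle\zeta,L_0\zeta\rangle=-\|\zeta\|^2-|\zeta_1-\zeta_0|^2.$$
On $\chi$, the matrix $L_1$ acts as $2\tau\partial+\frac32$. Since
$$\int_{-\infty}^0\tau e^\tau(|\chi|^2)'d\tau=-\int_{-\infty}^0(1+\tau)e^\tau|\chi|^2d\tau\ge-\int_{-\infty}^0e^\tau|\chi|^2d\tau,$$
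we have $\operatorname{Re}\langle\zeta,L_1\zeta\rangle\ge\|\zeta\|^2/2$.

Insert (13) into (16). For small $\gamma$, the dissipation from $-\epsilon p\rho L_1$ dominates the $L_2$ term. For small $\epsilon$, the dissipation from $pL_0$ dominates $\epsilon pL_1$. Hence, with upper right derivatives where needed,
$$\tfrac{d}{dt}\|\zeta\|\le-\tfrac p4\|\zeta\|+Cmv. \tag{17}$$

*Step 3: Every solution reaches resonance.* We have $v\le2\epsilon p(1+\rho)$. By (15) and (17), for a large constant $C_0$ the function $V=\|\zeta\|+C_0n$ satisfies
$$\dot V\le-\tfrac p4\|\zeta\|+\epsilon pn(C_1-\rho)$$
for some constant $C_1>0$. Choose $c_0>0$ so that $\|\zeta\|\le c_0n$ implies $|y|\ge cns^{3/2}$. There are two cases.

- If $\|\zeta\|>c_0n$, the first term dominates for small $\epsilon$.
- If $\|\zeta\|\le c_0n$, then $\rho\ge c\min(n^2,s^{-3})$. Since $n\le s^{-2k-3/2}$, this exceeds $2C_1$ once $V$ is large.

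In both cases $\dot V\le-c\epsilon pV$ whenever $V\ge C$. Thus eventually $n+\|\zeta\|\le C$.

Now $E\le Cs^3(n+\|\zeta\|)^2$, so $\rho\le C$ and $v\le C\epsilon p$. By (17), the relative error $\eta=\|\zeta\|/m$ obeys
$$\dot\eta\le-\tfrac p8\eta+Cv. \tag{18}$$
Eventually, therefore, $\eta\le C\epsilon$. Then $E\asymp n^2s^3$ and $\rho\asymp n^2$. The second part of (15) shows that eventually $n\asymp1$. With $p_0=a^{4/(4k+3)}$, this means
$$p^{3/4}(p^2+\Delta^2)^{k/2}\asymp p_0^{\,k+3/4}, \tag{19}$$
and in particular $p\le Cp_0$.

On the frozen response, $\dot y-\dot g+i\hat\omega(y-g)$ equals $(\hat\omega^2-\omega^2)g^f/p$. Its actual value differs from this by $O(s^{3/2}m\eta)$, and $g-g^f$ obeys the same bound. Consequently,
$$\dot\Delta=-\frac{\epsilon\gamma\beta(\hat\omega)\,pm^2}{1+E}\big(\Gamma(t)\Delta+O(p\eta)\big),\qquad\Gamma(t)\asymp1. \tag{20}$$
While $|\Delta|\ge C\epsilon p_0$, the estimate moves monotonically toward $\omega$. During that motion, the prefactor in (20) is bounded away from zero. Hence eventually $|\Delta|\le C\epsilon p_0$, and (19) gives $p\asymp p_0$ and $m\asymp1$.

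*Step 4: Exponential convergence.* On the frozen response with $\hat\omega=\omega$, we have $F=0$. Moreover, $E$ is constant in time, with value
$$E_0=a^2\omega^2\big(p^{-2k}+E_1(p,\omega)\big),$$
where $E_1$ is smooth at $p=0$. Let $\rho_0(s)=E_0/((1+E_0)s^3)$. On any fixed range $p\asymp p_0$, as $a\to0$,
$$\rho_0\asymp1,\qquad\frac{d\log\rho_0}{d\log s}\to-(4k+3).$$
Taking the range wide enough, $\rho_0=1$ has a unique root $s_*$ there, continuous in $(a,\omega)$. The frozen response with $s=s_*$ and $\hat\omega=\omega$ is an exact solution of (12). Its components $z_j,g,s$ tend to zero with $a$, so these steady states lie in a compact subset of the state space.

Put $\eta_1=|\log(s/s_*)|$ and $\eta_2=|\Delta|/p_0$. In the region reached in Step 3, $\rho=\rho_0(s)+O(\eta+\eta_2)$ and $\beta(\hat\omega)\asymp1$. Equations (13), (18), and (20) give
$$\begin{aligned}
\dot\eta&\le p_0\big[-c\eta+C\epsilon(\eta+\eta_1+\eta_2)\big],\\
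\dot\eta_1&\le\epsilon p_0\big[-c\eta_1+C(\eta+\eta_2)\big],\\
\dot\eta_2&\le\epsilon p_0\big[-c\eta_2+C\eta\big].
\end{aligned}$$
Let $W=\eta+K_1\eta_1+K_2\eta_2$. Choosing $K_1$ large, then $K_2$ large, then $\epsilon$ small gives $\dot W\le-c\epsilon p_0W$. This proves global convergence.

The same inequalities hold near the steady state, where $W$ is equivalent to the distance from it for each fixed $a$. Hence $\nu\ge c\epsilon p_0=c\epsilon a^{4/(4k+3)}$. ∎

For $0<\alpha\le1$, let $d(\alpha)$ be the least dimension of a globally convergent identifier with exponent $\alpha$. Propositions 2 and 4, with $k=\lceil1/\alpha-3/4\rceil$, give
$$\frac2\alpha\le d(\alpha)<\frac2\alpha+\frac92 .$$
This answers **Problem 1** to within a fixed number of states. Proposition 3 answers it exactly for $d=3$.

## V. Online Internal Model Principle

The six-state tracking loop of [1], which uses a Padé approximation of the sensorimotor delay, has the form
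$$\dot\xi=\mathcal A(\hat\omega)\xi+\mathcal G\hat r_1,\qquad e=\hat r_1-\mathcal C\xi,$$
with $\mathcal A$ polynomial in $\hat\omega$. We use the measured position $\hat r_1=r_1$, an option noted in [1]. Let $\xi_c$ and $e_c$ be the state and sensory error of the ideal loop, in which $\hat\omega\equiv\omega$.

**Proposition 5.** *Suppose the largest real part of an eigenvalue of $\mathcal A(\omega)$ is $-\lambda<0$, and a globally convergent identifier of rate $\nu$ supplies $\hat\omega$. Then the cascade has rate $\min(\nu,\lambda)$. From every initial state, $e-e_c=O(e^{-\nu't})$ for each $\nu'<\min(\nu,\lambda)$.*

*Proof.* The monodromy matrix of the cascade is block triangular, with diagonal blocks $\Lambda$ and $e^{2\pi\mathcal A(\omega)/\omega}$. This gives the first claim. For the second we follow [1]. The difference $l=\xi-\xi_c$ obeys
$$\dot l=\mathcal A(\omega)l+\big(\mathcal A(\hat\omega)-\mathcal A(\omega)\big)(l+\xi_c).$$
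The state $\xi_c$ is bounded, and the matrix difference is $O(e^{-\nu''t})$ for every $\nu''<\nu$. Variation of constants and Gronwall's inequality give the estimate. ∎

This answers **Problem 2**. Replacing (1) by (10) raises the rate of the cascade from order $a^2$ to order $a^{2/3}$ without adding a state. No choice of controller gains can make the cascade faster than its identifier.

## VI. A Phase-Locked Example

Phase-locked loops are suggested in [1] as a direction for further modeling. One such loop shows that the bound $2/d$ needs global convergence. Its states are an angle $\vartheta$, a frequency $\hat\omega>0$, and $p\in\mathbb R$. The coordinates $(\hat\omega e^{i\vartheta},p)$ identify this state space with an open subset of $\mathbb R^3$. Define real signals $u_1,u_2$ by $u_1-iu_2=(r_2/\hat\omega+ir_1)e^{-i\vartheta}$, and set
$$\dot\vartheta=\hat\omega,\qquad\dot{\hat\omega}=-3u_2-\tfrac12(p^2-u_1),\qquad\dot p=-8u_2-\tfrac32(p^2-u_1).$$

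Since $u_1-iu_2=ae^{-i(\vartheta-\psi)}+O(a|\Delta|)$, a steady state is $(\vartheta,\hat\omega,p)=(\psi,\omega,\sqrt a)$. In the coordinates $(\vartheta-\psi,\ \Delta/\sqrt a,\ p/\sqrt a-1)$, the linearization has the matrix
$$\sqrt a\begin{bmatrix}0&1&0\\-3&0&-1\\-8&0&-3\end{bmatrix}+O(a).$$
The constant matrix has characteristic polynomial $(\lambda+1)^3$. Thus $\nu=(1+o(1))\sqrt a$, and the loop has exponent $1/2<2/3$. As Proposition 2 requires, it oscillates without a stimulus and has an unstable response, here at $p=-\sqrt a$.

## VII. Conclusion

Among smooth, globally convergent identifiers with compactly contained steady states, the rate $a^2$ of the fish model can be improved to $a^{2/3}$ with three states, and this exponent is optimal. Reaching $a^\alpha$ takes $2/\alpha+O(1)$ states. Any identifier in our class that improves on the exponent $2/d$ must oscillate spontaneously and give up global convergence.

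These results concern the asymptotic rate of the whole state for a noiseless sinusoid. They do not bound the time needed to acquire a distant frequency, and we do not claim that fish implement either construction. The exact optimal exponent for $d\ge4$ remains open, as does the corresponding limit for sums of sines.
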